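# The Worst-Case Exponent of Determinant-Measure Ascent in Nonnegative Blind Source Separation Is Asymptotic to n²/2, Even With o(n) Rows per Step

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how many steps are needed to separate $n$ nonnegative sources from $K$ noiseless samples by maximizing the determinant measure ($D$-measure) of Yang et al. Their identifiability condition asks for a normalized square submatrix of the sources with $D$-measure 1. Under it, their row-by-row algorithm, with exact vertex updates, finishes in one sweep. We construct identifiable sources with $D$-measure at least $1-\varepsilon$, and a starting point, from which the algorithm still recovers the sources but is almost as slow as exhaustive search. For fixed $n\ge13$ and $K\to\infty$, the worst-case number of sweeps is $K^{n^2/2-\Theta(n)}$. With only $10n^2$ samples it is at least $2^{n^2/2-O(n\log n)}$. Larger blocks do not remove the difficulty. If $n\to\infty$ and $\log K/\log n\to\infty$, every method that stays feasible, never falls below the initial $D$-measure, and changes $o(n)$ rows per step needs $K^{(1/2-o(1))n^2}$ steps from our starting point to bring the crosstalk below $\varepsilon/10$. The constant $1/2$ matches the upper bound for strictly improving vertex methods.

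**Index Terms**—Blind source separation, nonnegative sources, determinant-based sparseness measure, block coordinate ascent, lower bounds.

## I. Introduction

Nonnegative blind source separation (NBSS) recovers nonnegative signals from unknown nonnegative mixtures. Yang, Xiang, Xie, Ding and Rong [1] do this by maximizing the $D$-measure $D(\mathbf Y)=\det(\mathbf Y\mathbf Y^T)$ of the outputs. Their algorithm, iterative sparseness maximization by quadratic programming (ISM-QP), optimizes the rows of the unmixing matrix one after another. They prove that the global optimum gives the sources when some normalized square submatrix of the sources has $D$-measure 1. They also estimate the cost of one iteration, but leave the number of iterations open.

Row-by-row determinant maximization is also used in least-correlated component analysis [2], hyperspectral unmixing [3], and nonnegative matrix factorization [4]. Much is now known about the global optimum. It is correct under the sufficiently scattered condition [4], and a closely related criterion is robust to noise [5]. The underlying largest-simplex problem is NP-hard in general [6]. These results do not determine how long a local method runs, since such a method may stop at a wrong answer. We know of no published lower bound on the number of sweeps.

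Long runs are familiar in other local methods. Weighted local search can take exponentially many steps [7], even when the variables interact along a path [8]. However, a counter with one bounded variable per row has only $2^{O(n)}$ states. Deformed products give long paths on a single polytope [9], and Bach et al. [10] used them to make the active-set method traverse a polygon with very many vertices. For a polytope with $K$ facets in dimension $n-1$, such a path has at most about $K^{n/2}$ vertices. An unmixing matrix has $n$ rows, so exhaustive search ranges over as many as about $K^{n^2/2}$ vertex matrices.

In this paper we show that the last count gives the true worst-case exponent, up to a term linear in $n$. Each row stores one digit of a counter in base $K^{n/2-O(1)}$, and almost all rows serve as digits. The main obstacle is that an update may move a row anywhere in the feasible polytope, so a digit could jump directly to its final value. We prevent this by using a few rows as the check symbols of an error-correcting code. A code of distance $b+1$ prevents long jumps even when $b$ rows change together.

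The resulting bound does not depend on the order of the updates or on how they are computed. From a specified start, it holds for every feasible sequence that changes at most $b$ rows per step and never falls below its initial objective value. For $b=o(n)$ and many samples, the exponent remains $(1/2-o(1))n^2$. The sources are identifiable, their $D$-measure is as close to 1 as desired, and ISM-QP eventually recovers them exactly. The examples are finely tuned, and we make no claim about typical or noisy data.

Section II gives the model, the two building blocks, and the main theorem. Section III evaluates the bound at some finite sizes, and Section IV concludes. The longer proofs are in the appendices.

We use the following notation.

| Symbol | Meaning |
|---|---|
| $\mathbf g,\ g_j$ | a row vector and its $j$th entry |
| $\mathbf e_j,\ \mathbf 1$ | the $j$th unit row vector, the all-ones column |
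| $\operatorname{conv}$ | convex hull |
| $H_2$ | binary entropy function |

## II. Step Complexity of Determinant-Measure Ascent

The mixing model is $\mathbf X=\mathbf A\mathbf S$, with $\mathbf A\in\mathbb R^{m\times n}$ and $\mathbf S\in\mathbb R^{n\times K}$. We assume:

A1) $\mathbf S$ is nonnegative, has rank $n$, and its rows sum to one.

A2) $\mathbf A$ is nonnegative, has rank $n$, and its rows sum to one.

The last condition comes from normalizing the rows of $\mathbf X$. The model of [1] maximizes $D(\mathbf W\mathbf X)$ subject to $\mathbf W\mathbf X\ge0$ and $\mathbf W\mathbf 1=\mathbf 1$.

### A. Ascent model

Put $\mathbf G=\mathbf W\mathbf A$. Since $D(\mathbf G\mathbf S)=\det(\mathbf G)^2D(\mathbf S)$, the model is equivalent to
$$
\text{Maximize } |\det\mathbf G|\quad\text{s.t. every row of }\mathbf G\text{ lies in }\ \mathcal P=\{\mathbf g:\mathbf g\mathbf S\ge0,\ \mathbf g\mathbf 1=1\}. \tag{1}
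$$
The set $\mathcal P$ is a polytope of dimension $n-1$ with at most $K$ facets. We measure crosstalk by
$$
\operatorname{err}(\mathbf G)=\min_{\boldsymbol\Pi}\max_{i,j}|g_{ij}-\pi_{ij}|,
$$
where $\boldsymbol\Pi$ ranges over permutation matrices.

A *sweep* of ISM-QP updates rows $1,\dots,n$ in turn. Each update maximizes a convex function over $\mathcal P$, so some vertex is optimal. We take an update to return an optimal vertex, and to keep the current row if it already is one. The initial $\mathbf G$ must be nonsingular but need not be feasible.

**Proposition 1:** Suppose that A1) and A2) hold.

(a) If an $n\times n$ submatrix of $\mathbf S$ has $D$-measure 1 after its rows are normalized, then one sweep yields a permutation matrix.

(b) If $n\ge5$, at most $K^{n\lfloor(n-1)/2\rfloor}$ matrices have all their rows at vertices of $\mathcal P$. This number bounds the length of every strictly improving sequence of such matrices. It also bounds the number of sweeps in which ISM-QP changes $\mathbf G$.

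*Proof:* See Appendix A. ∎

Both parts are elementary, and an analogue of (a) for pure-pixel unmixing appears in [11]. Our lower bound applies to the following much larger class of sequences.

**Definition 1:** A *$b$-row ascent* is a sequence $\mathbf G^0,\dots,\mathbf G^T$ of feasible matrices such that consecutive matrices differ in at most $b$ rows, and $|\det\mathbf G^t|\ge|\det\mathbf G^0|$ for all $t$.

From now on, fix integers $n\ge13$, $b\ge1$ and $q\ge2$. Let $\ell=\lfloor(n-11)/2\rfloor$, and let $c$ be the least integer with $2^c>\sum_{j=0}^{b-1}\binom nj$. Assume that
$$
c\le n-3,\qquad q^\ell\ge5n\cdot b!, \tag{2}
$$
and put
$$
T_0=\left(\frac{q^\ell}{2n\cdot b!}\right)^{n-2-c}. \tag{3}
$$
Note that $c=1$ for $b=1$, and $c\le nH_2(b/n)+1$ for $b\le n/2$.

### B. Registers with many states

Let $R=8q^{\ell+1}$. Let $M_0$ be the smallest number of the form $2q^j$, $j\ge0$, that is at least $b!$. Then $M_0\le q\cdot b!$.

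Divide the nonnegative integers into consecutive blocks of length $M_0$. Give these blocks the periodically repeated *phases*
$$
0,1,2,3,3,2,1,0,\quad 0,1,2,3,3,2,1,0,\quad\dots
$$

**Lemma 1 (Register):** There are a polytope $Q\subset\mathbb R^d$ with $d\le n-3$, described by at most $2qn+40$ inequalities, points $z^{(0)}=0,z^{(1)},\dots,z^{(R-1)}$ of $Q$, linear forms $x,u$, and affine functions $\alpha_0,\dots,\alpha_3$ with the following properties.

(a) At $z^{(a)}$ we have $x=a$ and $u=a^2$, and $\alpha_j$ is the indicator that $a$ has phase $j$.

(b) The functions $x,\alpha_0,\dots,\alpha_3$ are nonnegative on $Q$.

(c) For every integer $a$, the function $\psi_a=u-(2a+1)x+a(a+1)$ is nonnegative on $Q$. It vanishes only on the convex hull of those of $z^{(a)},z^{(a+1)}$ that exist.

*Proof:* See Appendix B. ∎

The proof uses the folding idea of [12]. A polytope of comparable size that projects onto a polygon inscribed in a parabola is constructed in [10]. We give a direct argument because we also need the phase indicators. Each $z^{(a)}$ is a vertex of $Q$, being the only zero of $\psi_{a-1}+\psi_a$.

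### C. A counter that resists block updates

Let $p=n-2$ and $N=\lfloor(R-1)/n\rfloor$. We use $p$ registers $z_i\in Q_i$ and write $x_i=x(z_i)$.

- Registers $1,\dots,c$ are *check registers*, with $Q_i=Q$.
- Registers $c+1,\dots,p$ are *digits*, with $Q_i=Q\cap\{x\le N\}$.

Choose a binary $c\times p$ matrix $(h_{ki})$ by Varshamov's greedy rule [13]. Its first $c$ columns form the identity. Each further column differs, modulo 2, from every sum of at most $b-1$ earlier columns. The definition of $c$ makes this possible. Any $b$ or fewer columns are then independent modulo 2, and hence over the reals. Define
$$
\xi_k=\sum_{i>c}h_{ki}x_i-x_k,\qquad k=1,\dots,c. \tag{4}
$$

A *state* is a tuple $z=(z_1,\dots,z_p)$ of vertices of $Q_1,\dots,Q_p$. It is *legal* if every $z_i$ is one of the points $z^{(a)}$ and the following conditions hold:

c1) $\xi_k\in\{0,1\}$ for every $k$.

c2) For $c<i<p$, phase 0 of $x_{i+1}$ implies $x_i=0$, and phase 3 of $x_{i+1}$ implies $x_i=N$.

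Condition c1) limits the jumps of a digit, while its two allowed values leave room for unit moves. Condition c2) makes a digit cross its whole range many times while the next digit crosses once.

**Lemma 2 (Counter):** There are a number $B>0$ and linear forms $\varphi_i,\mu_{ij}$ on $\mathbb R^d$, for $i\ne j$ in $\{1,\dots,p\}$, such that each map $z_i\mapsto(\mu_{ij}(z_i))_{j\ne i}$ is injective and the function
$$
\Psi(z)=\sum_i\varphi_i(z_i)+\sum_{i<j}\mu_{ij}(z_i)\mu_{ji}(z_j) \tag{5}
$$
satisfies (a) and (b) below. The legal states also satisfy (c).

(a) $\Psi(0)=0$. On all other legal states $0<\Psi<B$, and on illegal states $\Psi>(2n)^nB$.

(b) From every nonzero legal state, a change of one register leads to a legal state with smaller $\Psi$.

(c) Legal states with $x_p=N$ exist. A sequence of legal states that changes at most $b$ registers per step needs at least $T_0$ steps to pass from $x_p=N$ to $x_p\le N/2$.

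*Proof:* See Appendix C. ∎

Formula (5) contains only one product for each pair of registers. This is the form supplied by the second-order expansion of a determinant near the identity.

### D. Computational complexity and source identifiability

**Theorem 1 (Slow Separation):** Let $n\ge13$, $b\ge1$ and $q\ge2$ satisfy (2), and let $0<\varepsilon\le1/2$. There are a source matrix $\mathbf S$ satisfying A1), with at most $5qn^2$ samples, and a feasible matrix $\mathbf G^0$ such that:

(i) $D(\mathbf S)\ge1-\varepsilon$, and some row-normalized $n\times n$ submatrix of $\mathbf S$ has $D$-measure at least $1-\varepsilon$. The optimal solutions of (1) are exactly the permutation matrices.

(ii) ISM-QP started at $\mathbf G^0$ reaches the identity matrix after finitely many sweeps.

(iii) Every $b$-row ascent $\mathbf G^0,\dots,\mathbf G^T$ with $\operatorname{err}(\mathbf G^T)<\varepsilon/10$ has $T\ge T_0$.

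*Proof:* See Appendix D. ∎

The theorem holds for every mixing matrix satisfying A2). For a suitable mixing matrix, the random initialization used in [1] is slow as well.

**Proposition 2:** Take the sources of Theorem 1, any $m\ge n$, and any $\zeta>0$. Let the initial $\mathbf W$ have a given density on the affine space $\mathbf W\mathbf 1=\mathbf 1$. There is a positive $\mathbf A$ satisfying A2) such that, with probability at least $1-\zeta$, ISM-QP recovers the sources but has crosstalk at least $\varepsilon/10$ after sweep $s$ for every $1\le s<T_0/n$.

*Proof:* See Appendix E. ∎

Let $T(n,K)$ be the largest number of sweeps in which ISM-QP changes $\mathbf G$, over all inputs with $n$ sources and at most $K$ samples and all nonsingular starts.

**Corollary 1:** For every $n\ge13$,
$$
(n-3)\left\lfloor\frac{n-11}2\right\rfloor\le\liminf_{K\to\infty}\frac{\log T(n,K)}{\log K}\le\limsup_{K\to\infty}\frac{\log T(n,K)}{\log K}\le n\left\lfloor\frac{n-1}2\right\rfloor. \tag{6}
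$$
As $n\to\infty$, we also have $T(n,10n^2)\ge2^{n^2/2-O(n\log n)}$.

Suppose further that $\log K/\log n\to\infty$, and take $q=\lfloor K/(5n^2)\rfloor$ in Theorem 1. If $b=o(n)$, the shortest $b$-row ascent from $\mathbf G^0$ to a permutation matrix has length
$$
K^{(1/2-o(1))n^2}.
$$
If $b\le\beta n$ with $\beta<1/2$ fixed, its length is at least $K^{(1-H_2(\beta)-o(1))n^2/2}$.

*Proof:* A sweep consists of $n$ single-row updates. Thus Theorem 1 with $b=c=1$ gives $T(n,K)\ge T_0/n$ for $q=\lfloor K/(5n^2)\rfloor$, whenever (2) holds. This gives both lower bounds on $T(n,K)$.

In the last regime, $\log q=(1-o(1))\log K$ and $\log(2n\cdot b!)=o(n\log K)$. Substitute these estimates and $c\le nH_2(b/n)+1$ into (3). The upper bounds follow from Proposition 1(b), together with Theorem 1(ii) for the shortest ascent. ∎

**Remark 1:** The bound concerns separation error. In our examples the total gain in objective value is extremely small, although the crosstalk remains at least $\varepsilon/10$, independently of $n$ and $K$. The result is therefore consistent with polynomial iteration bounds for determinant searches that demand a fixed relative gain at every step [14].

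**Remark 2:** The sources require high numerical precision and are not sufficiently scattered in the sense of [4]. Their identifiability is proved directly. The mixing matrix of Proposition 2 is ill-conditioned. Methods that leave the feasible set, fall below the initial objective value, or update all rows together are outside the theorem.

## III. Numerical Illustration

Table I evaluates (3). Its entries are proved bounds, not simulation results. Each sample count is smaller than the number of pixels in one of the $640\times480$ images used in [1].

**TABLE I: Lower bounds from Theorem 1**

| Sources $n$ | Base $q$ | Samples, at most | Rows per step $b$ | Steps, at least |
|---|---|---|---|---|
| 20 | 100 | 200,000 | 1 | $10^{108}$ |
| 50 | 2 | 25,000 | 1 | $10^{174}$ |
| 50 | 20 | 250,000 | 5 | $10^{619}$ |

These bounds hold for every $\varepsilon\in(0,1/2]$. At $\varepsilon=0$, Proposition 1(a) gives exact recovery after $n$ row updates.

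## IV. Conclusion

The condition of [1], that a normalized square submatrix has $D$-measure 1, guarantees both identifiability and recovery in one sweep. The second guarantee fails under any relaxation to $1-\varepsilon$, even when the sources remain identifiable and the algorithm succeeds. The worst-case exponent of $K$ is then $n^2/2-\Theta(n)$. With many samples, feasible ascents that change $o(n)$ rows per step do not improve its leading term. The linear term in (6), and the exact exponent for blocks of size proportional to $n$, remain undetermined.

## Appendix A: Proof of Proposition 1

Every update preserves nonsingularity, because $\mathcal P$ contains all the $\mathbf e_j$. After one sweep, all rows are vertices.

(a) By [1, Proposition 1], a square nonnegative matrix with unit row sums and $D$-measure 1 is a permutation matrix. Hence $\mathbf g\mathbf S\ge0$ is equivalent to $\mathbf g\ge0$, and the vertices of $\mathcal P$ are the $\mathbf e_j$. A nonsingular matrix with such rows is a permutation matrix.

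(b) Put $k=\lfloor(n-1)/2\rfloor\ge2$. By the upper bound theorem [15], an $(n-1)$-polytope with at most $K$ facets has at most $2\binom Kk\le K^k$ vertices. This gives at most $K^{nk}$ vertex matrices. A strictly improving sequence repeats none of them. After the first sweep, every change made by ISM-QP is a strict improvement. ∎

## Appendix B: Proof of Lemma 1

Say that a polytope *encodes $M$* if it has points $z^{(0)}=0,\dots,z^{(M-1)}$ and forms $x,u$ satisfying the lemma's assertions about $x$, $u$ and $\psi_a$. The interval $[0,1]$ with $x(z)=u(z)=z$ encodes 2.

*1) Multiplying the range.* Suppose that $Q$ encodes $M$, and let $k\ge2$. Let $F=F_M$ be the folding map of the real line that is the identity on $[-\frac12,M-\frac12]$ and is symmetric about every *fold point* $jM-\frac12$, $j\in\mathbb Z$. Its slopes alternate between $1$ and $-1$. Define
$$
\rho(t)=\big(F(t),\,t,\,t^2-F(t)^2\big),\qquad \mathcal R=\operatorname{conv}\{\rho(t):t=0,\dots,kM-1\}.
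$$
On each *piece* $\{jM,\dots,jM+M-1\}$, the map $\rho$ is affine. Thus $\mathcal R\subset\mathbb R^3$ has at most $2k$ vertices and can be described by at most $4k$ inequalities. Put
$$
Q'=\{(z,x',v):z\in Q,\ (x(z),x',v)\in\mathcal R\},\qquad u'=u(z)+v.
$$
The point for $t$ is $(z^{(F(t))},t,t^2-F(t)^2)$. It has $x'=t$ and $u'=t^2$, and $x'\ge0$ on $Q'$.

To prove (c), fix an integer $a$ and define the integer $a^\circ$ by $F(a+\frac12)=a^\circ+\frac12$. The difference $\psi'_a-\psi_{a^\circ}$ is an affine function of $(x(z),x',v)$. At $\rho(t)$ it equals
$$
\big(t-a-\tfrac12\big)^2-\big(F(t)-F(a+\tfrac12)\big)^2\ge0 .
$$
Equality holds exactly when $t$ lies in the same piece as $a$ or $a+1$. Hence $\psi'_a\ge\psi_{a^\circ}\ge0$ on $Q'$. At a zero of $\psi'_a$, we have $\psi_{a^\circ}(z)=0$, and $(x(z),x',v)$ is a convex combination of points $\rho(t)$ from these pieces. There are two cases.

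- Suppose that $a$ and $a+1$ lie in one piece. Then $z$ is a convex combination of $z^{(F(a))}$ and $z^{(F(a+1))}$. On this piece, $(x',v)$ is an affine function of $x(z)$. So the whole point is the same combination of the new points for $a$ and $a+1$.
- Suppose that $a+\frac12$ is a fold point. Then $F(a)=F(a+1)\in\{0,M-1\}$ and $z=z^{(F(a))}$. Since $x(z)$ is an extreme value of the first coordinate on $\mathcal R$, only those $t$ with $F(t)=F(a)$ can occur in the combination. In the two pieces, these are $a$ and $a+1$.

Thus $Q'$ encodes $kM$, with two more coordinates.

*2) Adding the phases.* Starting from $[0,1]$, apply this step with $k=q$ until $M=M_0$. By (2), this takes at most $\ell$ steps.

Next apply it once with $k=4$, appending to $\rho(t)$ the indicators $\alpha_j$ of $\lfloor t/M_0\rfloor=j$ for $j=1,2,3$. Put $\alpha_0=1-\alpha_1-\alpha_2-\alpha_3$. These coordinates are constant on pieces, so the argument above is unchanged, and all four functions are nonnegative. This step adds five coordinates. Its polytope $\mathcal R\subset\mathbb R^6$ has at most eight vertices. If its dimension is $j$, it needs at most $\binom8j+2(6-j)\le74$ inequalities.

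Continue with $k=q$ until there have been $\ell+1$ ordinary steps in all. The range is now $R$. Since $F_{4M_0}\circ F_M=F_{4M_0}$ whenever $4M_0$ divides $M$, the functions $\alpha_j$ at $z^{(a)}$ indicate the value $\lfloor F_{4M_0}(a)/M_0\rfloor$. This is the phase of $a$.

The number of coordinates is $2(\ell+1)+6\le n-3$. The number of inequalities is at most $4q(\ell+1)+76\le2qn+40$. ∎

## Appendix C: Proof of Lemma 2

*1) A penalty for illegal states.* Expand $\xi_k(\xi_k-1)$ and replace each square $x_i^2$ by $u(z_i)$. Call the result $C_k$.

Put $a_i=\lfloor x_i\rfloor$. Let $\hat x_i\in\{a_i,a_i+1\}$ be independent random variables with means $x_i$, and form $\hat\xi_k$ from them as in (4). Since $u(z_i)=\mathbb E\hat x_i^2+\psi_{a_i}(z_i)$,
$$
C_k=\mathbb E\big[\hat\xi_k(\hat\xi_k-1)\big]+\sum_{i:\,h_{ki}=1}\psi_{a_i}(z_i).
$$
Every term is nonnegative, because $\hat\xi_k$ is an integer. Define
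$$
U=\sum_{k\le c}C_k+\sum_{c<i<p}\big[\alpha_0(z_{i+1})x_i+\alpha_3(z_{i+1})(N-x_i)\big]\ge0 .
$$

Clearly $U=0$ on legal states. Conversely, suppose that $U=0$ at a state. Every column of $(h_{ki})$ is nonzero, so $\psi_{a_i}(z_i)=0$ for every $i$. If $x_i$ were not an integer, Lemma 1(c) would place the vertex $z_i$ in the interior of a segment of $Q_i$, which is impossible. Thus $z_i=z^{(a_i)}$, and c1) and c2) follow. So $U$ is positive on every illegal state.

*2) A potential on legal states.* Put $\sigma=\alpha_2+\alpha_3$. Give each digit a *target*: $\bar x_i=N\sigma(z_{i+1})$ for $i<p$, and $\bar x_p=0$. Put
$$
d_i=x_i\big(1-2\sigma(z_{i+1})\big)+\bar x_i\quad(i<p),\qquad d_p=x_p .
$$
On legal states, $d_i=|x_i-\bar x_i|$. With $\omega=N+2$, define
$$
\pi=\sum_{i>c}\omega^{-i}(x_i-\bar x_i),\qquad V=\sum_{i>c}\omega^id_i+\frac{\pi}{nR}\sum_{k\le c}x_k .
$$
Note that $N\sum_{j\ge1}\omega^{-j}<1$. On legal states, the last term of $V$ therefore has absolute value below 1. Also, $\pi$ has the sign of $x_i-\bar x_i$ for the least $i$ at which this difference is nonzero.

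If all digits of a legal state are on target, then $x_p=0$, and downward induction shows that all digits are zero. Condition c1) then makes the check registers zero. Hence every nonzero legal state has an off-target digit and has $V>0$, while $V(0)=0$.

Take a nonzero legal state, and let $i$ be its least off-target digit. Suppose first that $x_i>\bar x_i$, so that $\pi>0$.

If some $k$ has $h_{ki}=1$ and $\xi_k=0$, then $x_k\ge x_i\ge1$. Lowering $x_k$ by one preserves legality and lowers $V$.

Otherwise, lower $x_i$ by one. This preserves c1). Condition c2) puts no restriction on $x_i$ from above, since an off-target digit has $i=p$ or has $x_{i+1}$ in phase 1 or 2. The digit $x_{i-1}$, if present, was on target, and the phase of $x_i$ changes by at most one. A new phase 0 therefore finds $x_{i-1}=0$, and a new phase 3 finds $x_{i-1}=N$. So the new state is legal. The first sum in $V$ falls by at least $\omega^i-N\omega^{i-1}\ge2$, and hence $V$ falls.

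Now suppose that $x_i<\bar x_i$, so that $\pi<0$. If some $k$ has $h_{ki}=1$ and $\xi_k=1$, raise $x_k$ by one. Its new value is at most $nN\le R-1$, and $V$ falls. Otherwise raise $x_i$ by one and argue as above.

*3) Proof of (a) and (b).* Choose $B$ larger than every value of $V$ on legal states. There are finitely many states, so $\Psi=\Omega U+V$ satisfies (a) and (b) for sufficiently large $\Omega$.

Every term of $\Psi$ that involves two registers $i<j$ is $x_i$ times an affine function of $z_j$. Move the constant parts of these functions into the single-register terms. Since $\Psi(0)=0$, we obtain the form (5), with $\mu_{ij}=x$ for $i<j$.

Finally, $d\le p-1$, so an arbitrarily small perturbation of the linear forms $\mu_{ij}$ makes all the required maps injective. It preserves $\Psi(0)=0$ and the finitely many strict inequalities in (a) and (b).

*4) Proof of (c).* Set $x_p=N$, put the lower digits on target in descending order, and choose the check registers so that every $\xi_k=0$. This state is legal.

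Suppose that two legal states differ in $j\le b$ registers. Every $\xi_k$ changes by $0$ or $\pm1$. The corresponding $j$ columns of the system (4) are independent, so they contain a nonsingular $j\times j$ submatrix with entries in $\{0,\pm1\}$. By Cramer's rule, every $x_i$ changes by at most $j!\le M_0$. Thus no digit can skip a block of length $M_0$.

Put $J=\lfloor N/(8M_0)\rfloor-1$. We claim that a change of at least $N/2$ in digit $c+j$ takes at least $J^j$ steps. For $j=1$, it takes at least $N/(2M_0)\ge J$ steps.

For $j>1$, the interval crossed contains at least $J+1$ consecutive multiples of $4M_0$. Their blocks alternate between phases 0 and 3, and the digit first visits these blocks in order. By c2), the next lower digit changes by $N$ between consecutive first visits. This gives $J$ time intervals with no common step, and the claim follows by induction.

Since $N\ge R/n-1$ and $2\le M_0\le q\cdot b!$, condition (2) gives
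$$
J\ge\frac{q^\ell}{n\cdot b!}-\frac1{16}-2\ge\frac{q^\ell}{2n\cdot b!}.
$$
Taking $j=p-c$ proves (c). ∎

## Appendix D: Proof of Theorem 1

Fix the objects of Lemma 2 and put $\tau=\varepsilon/2\le1/4$. The construction uses a small parameter $\theta>0$. All limits and $O(\cdot)$ and $o(\cdot)$ terms in this appendix refer to $\theta\to0$, with everything else fixed.

*1) Placing the registers in the rows.* Let $\chi_p=\tau x/N$, and let $\chi_i=0$ for $i<p$. For $z_i\in Q_i$, define a row $\mathbf f_i(z_i)$ as follows:

- entry $i$ is $1-\theta^2\varphi_i(z_i)$;
- entry $j$ is $\theta\mu_{ij}(z_i)$, for $j\le p$, $j\ne i$;
- entry $n-1$ is $\chi_i(z_i)$;
- entry $n$ makes the row sum equal to one.

Put $\mathcal F_i=\mathbf f_i(Q_i)$ for $i\le p$, and $\mathcal F_i=\{\mathbf e_i\}$ for $i>p$. Then $\mathbf e_i\in\mathcal F_i$ for every $i$. For $i<p$, the set $\mathcal F_i$ is within $O(\theta)$ of $\mathbf e_i$. The set $\mathcal F_p$ is within $O(\theta)$ of the segment
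$$
\mathcal I=\{\mathbf e_p+s(\mathbf e_{n-1}-\mathbf e_n):0\le s\le\tau\}.
$$

Let $\mathbf G(z)$ have rows $\mathbf f_1(z_1),\dots,\mathbf f_p(z_p),\mathbf e_{n-1},\mathbf e_n$. Expanding its leading $p\times p$ minor gives
$$
\det\mathbf G(z)=1-\theta^2\Psi_\theta(z),\qquad \Psi_\theta=\Psi+O(\theta). \tag{7}
$$
The function $\Psi_\theta$ is affine in each register, and $\Psi_\theta(0)=0$. For small $\theta$, it satisfies Lemma 2(a) and (b). By averaging over vertices, it is positive on all of $Q_1\times\dots\times Q_p$ except at 0.

*2) Constructing the sources.* An affine function on the hyperplane $\mathbf g\mathbf 1=1$ has the form $\mathbf g\mapsto\mathbf g\mathbf s$, where $s_k$ is its value at $\mathbf e_k$. We specify the columns of $\mathbf S$ as such functions.

For $i\le p$, injectivity gives a linear map $Z_i$, independent of $\theta$, with $Z_i\mathbf f_i(z_i)=\theta z_i$. Put
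$$
\lambda_i(\mathbf g)=1-g_i-\theta\varphi_i(Z_i\mathbf g).
$$
Let $\mathcal N_i$ consist of the following functions:

- $\theta\beta-\langle a,Z_i\mathbf g\rangle$, for each inequality $\langle a,z_i\rangle\le\beta$ describing $Q_i$;
- $\pm\big(g_j-\mu_{ij}(Z_i\mathbf g)\big)$, for $j\le p$, $j\ne i$;
- $\pm\big(\theta g_{n-1}-\chi_i(Z_i\mathbf g)\big)$.

On $\mathcal F_i$, these functions are nonnegative and $\lambda_i=0$. On every other $\mathcal F_j$, we have $\lambda_i=1+O(\theta)$. Choose $\eta>0$, independent of $\theta\le1$, such that $\eta|\nu|\le1/2$ on all the $\mathcal F_j$ for all these functions $\nu$. The samples are
$$
\lambda_i+\eta\nu\qquad(i\le p,\ \nu\in\mathcal N_i), \tag{8}
$$
$$
1-g_i\pm g_j/2\qquad(i\in\{n-1,n\},\ j\ne i), \tag{9}
$$
$$
g_k+\sqrt\theta\quad(k<n),\qquad g_n+\tau g_p+\sqrt\theta . \tag{10}
$$

For small $\theta$, all of them are nonnegative on all the $\mathcal F_j$. For (8), this follows from the choice of $\eta$. A function in (9) vanishes on $\mathcal F_i$ and is at least $1/2-\tau-O(\theta)$ on the other sets. A function in (10) is at least $\sqrt\theta-O(\theta)$. Since $\mathbf e_k\in\mathcal F_k$, the samples are nonnegative vectors. Their number is at most
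$$
(n-2)(2qn+2n+37)+5n\le5qn^2 .
$$

Multiply the columns (8) and (9) by $\theta$. Scale the $n$ columns (10) so that all row sums equal one. The unscaled matrix of these $n$ columns tends to the identity with one extra entry $\tau$ in position $(p,n)$. So the required weights exist, and they tend to $1-\tau$ for column $p$ and to 1 for the others. In particular, they are positive for small $\theta$.

The determinant of the scaled submatrix tends to $1-\tau$, and $(1-\tau)^2>1-\varepsilon$. The Cauchy–Binet formula gives $D(\mathbf S)\ge1-\varepsilon$ for small $\theta$. The row sums of this submatrix are at most one, so normalizing them cannot lower its $D$-measure. This proves A1) and the first sentence of (i).

Positive scaling does not change the constraints. Thus $\mathcal P$ is defined by the nonnegativity of (8)–(10), and it contains every $\mathcal F_i$.

*3) An error bound.* Let $\mathbf g\in\mathcal P$ and $i\le p$, and write $\lambda=\lambda_i(\mathbf g)$. By (8), $\lambda\ge0$ and $\nu(\mathbf g)\ge-\lambda/\eta$ for all $\nu\in\mathcal N_i$.

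Hoffman's theorem [16] states that the distance from a point to a fixed nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Apply it to $Z_i\mathbf g/\theta$ and $Q_i$. The nearest point $z_i=z_i(\mathbf g)$ of $Q_i$ satisfies $\|Z_i\mathbf g-\theta z_i\|=O(\lambda)$. With $\mathbf f=\mathbf f_i(z_i)$, it follows that
$$
f_i-g_i=\lambda+O(\theta\lambda),\qquad f_j-g_j=O(\lambda)\ \ (j\le p,\ j\ne i),\qquad f_{n-1}-g_{n-1}=O(\lambda/\theta). \tag{11}
$$
In particular, $\mathcal F_i$ is the face of $\mathcal P$ on which $\lambda_i=0$. By (9), $\mathbf e_{n-1}$ and $\mathbf e_n$ are vertices of $\mathcal P$.

*4) Locating the matrices with large determinant.* Call a feasible matrix *high* if $|\det\mathbf G|\ge1-\theta^2B$. We claim that its rows can be ordered so that row $i$ is within $o(1)$ of $\mathbf e_i$ for $i\ne p$, and row $p$ is within $o(1)$ of $\mathcal I$, uniformly over high matrices.

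By (10), the polytopes $\mathcal P$ are uniformly bounded. It therefore suffices to examine a limit of high matrices as $\theta\to0$. Such a limit has $|\det|\ge1$, and its rows lie in
$$
\mathcal T=\{\mathbf g:\ \mathbf g\mathbf 1=1,\ g_k\ge0\ (k<n),\ g_n+\tau g_p\ge0,\ g_p\le1\}.
$$
This is a simplex with one vertex cut off. Its vertices are $\mathbf e_k$ and $\mathbf t_k=\mathbf e_p+\tau(\mathbf e_k-\mathbf e_n)$, for $k\ne p$.

Consider a matrix whose rows are vertices of $\mathcal T$. Adding $\tau$ times column $p$ to column $n$ turns $\mathbf t_k$ into $\mathbf e_p+\tau\mathbf e_k$. If the matrix is nonsingular, all $n-1$ labels $k$ occur, and exactly one label occurs as both $\mathbf e_k$ and $\mathbf t_k$. Row elimination then gives $|\det|=\tau^{j-1}$, where $j$ is the number of rows of the form $\mathbf t_k$. Hence $|\det|\le1$, with equality only when the rows are all the $\mathbf e_k$, $k\ne p$, and one $\mathbf t_k$.

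Write each row of the limit matrix as a convex combination of vertices with positive weights. By multilinearity, every selection of these vertices must attain equality. A row selected as $\mathbf e_k$ thus has no alternative, and the remaining row uses only vertices $\mathbf t_k$. That row has $g_p=1$. Along the sequence, its value of $\lambda_p$ tends to 0, so (11) makes its entries $j<p$ vanish in the limit. It therefore lies in $\mathcal I$, which proves the claim.

Define the *type* of a row of a high matrix as the position of its largest entry. For small $\theta$, a high matrix has one row of each type.

*5) Moving the rows onto the faces.* Order the rows of a high matrix $\mathbf G$ by type, and call them $\mathbf g_1,\dots,\mathbf g_n$. Then $\det\mathbf G>0$.

For $i\in\{n-1,n\}$, the cofactor vector of row $i$ is $\mathbf e_i\pm s\mathbf e_p+o(1)$ with $0\le s\le\tau$. By (9), $|g_{ij}|\le2(1-g_{ii})$ for $j\ne i$. Replacing this row by $\mathbf e_i$ therefore raises the determinant by at least
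$$
(1-2\tau-o(1))(1-g_{ii})\ge(1-g_{ii})/3 .
$$

After both replacements, the determinant equals that of the leading $p\times p$ block, which is $\mathbf I+o(1)$. Now replace the rows $i\le p$, one at a time, by $\mathbf f_i(z_i)$ with $z_i=z_i(\mathbf g_i)$. By (11), each replacement gains $(1+o(1))\lambda_i(\mathbf g_i)$. Hence, for small $\theta$,
$$
1-\det\mathbf G\ \ge\ \theta^2\Psi_\theta(z)+\frac12\sum_{i\le p}\lambda_i(\mathbf g_i)+\frac13\sum_{i>p}(1-g_{ii}). \tag{12}
$$
All terms on the right are nonnegative. Each replacement leaves the row unchanged if it is already in $\mathcal F_i$, and is a strict improvement otherwise.

*6) Proof of (i).* If $\mathbf G$ is feasible and $|\det\mathbf G|\ge1$, then every term on the right of (12) vanishes. So the ordered matrix is $\mathbf G(0)=\mathbf I$. Since permutation matrices are feasible, they are exactly the optimal solutions.

*7) Proof of (ii).* Take a legal state $z^0$ with $x_p=N$, and put $\mathbf G^0=\mathbf G(z^0)$. For every legal $z$, the matrix $\mathbf G(z)$ is high and its rows are vertices of $\mathcal P$.

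Replace row $i$ of such a matrix by any optimal vertex. The result is high, so the new row has type $i$. By step 5 and optimality, this row lies in $\mathcal F_i$, and it is a vertex of $\mathcal F_i$. The new matrix is therefore $\mathbf G(z')$ for a state $z'$ with $\Psi_\theta(z')<B$. This state is legal.

Thus ISM-QP stays on legal states. By Lemma 2(b), each sweep strictly lowers $\Psi_\theta$ until the state is 0. There are finitely many states, so the algorithm reaches $\mathbf I$.

*8) Proof of (iii).* We round each matrix of the ascent to a legal state, treating the rows separately.

For a row $\mathbf g$ of type $i\le p$, write $z_i(\mathbf g)$ as a convex combination of at most $d+1\le n$ vertices of $Q_i$. Since $x\ge0$, the vertices $v$ with $x(v)\le2x(z_i(\mathbf g))$ carry at least half of the weight. Choose one of them with weight at least $1/(2n)$, and call it $v_i(\mathbf g)$. Fix this choice once for each row $\mathbf g$.

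Every $\mathbf G^t$ in the ascent is high. Let $z$ be its tuple from step 5, and let $v^t$ be the rounded state. By (12), $\Psi_\theta(z)\le B$. The function $\Psi_\theta$ is nonnegative and affine in each register, so
$$
(2n)^{-p}\,\Psi_\theta(v^t)\le\Psi_\theta(z)\le B .
$$
By Lemma 2(a), $v^t$ is legal. An unchanged row keeps its type and its rounding, so consecutive states differ in at most $b$ registers. Also, $v^0=z^0$.

Suppose that $\operatorname{err}(\mathbf G^T)<\varepsilon/10=\tau/5$. Its row $\mathbf g$ of type $p$ then has $|g_{n-1}|<\tau/5$. By (12), $\lambda_p(\mathbf g)\le2\theta^2B$, so (11) gives
$$
\tau\,x(z_p(\mathbf g))/N<\tau/5+O(\theta)\le\tau/4
$$
for small $\theta$. Hence $v^T$ has $x_p\le N/2$, and Lemma 2(c) gives $T\ge T_0$. ∎

## Appendix E: Proof of Proposition 2

Let $\mathbf g^0_1,\dots,\mathbf g^0_n$ be the rows of $\mathbf G^0$, so that $\mathbf g^0_n=\mathbf e_n$. For small $\delta>0$, put
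$$
\mathbf a=(1-\sqrt\delta)\mathbf e_n+\frac{\sqrt\delta}{n}\mathbf 1^T,\qquad \mathbf b_k=\mathbf g^0_k-\mathbf a\ \ (k<n),\qquad \mathbf b_n=\mathbf a .
$$
Let row $k$ of $\mathbf A$ be $\mathbf a+\delta^{n-k}\mathbf b_k$ for $k<n$, and $\mathbf a$ for $n\le k\le m$. For small $\delta$, this matrix is positive and satisfies A2). Row $i$ of $\mathbf W\mathbf A$ is
$$
\sum_{k<n}w_{ik}\delta^{n-k}\mathbf b_k+\mathbf b_n .
$$

For $1\le j\le n$, consider the $j\times j$ matrix with rows $(w_{i,n-j+1},\dots,w_{i,n-1},1)$, $i>n-j$. Almost surely, all these matrices are nonsingular. The case $j=n$ shows that $\mathbf W\mathbf A$ is nonsingular.

Multiply the last $j$ rows of $\mathbf W\mathbf A$ by the inverse of this $j\times j$ matrix and rescale the resulting rows. We obtain $\mathbf b_k+O(\delta)$ for $k>n-j$. So, as $\delta\to0$, the span of the last $j$ rows of $\mathbf W\mathbf A$ converges to the span of the last $j$ rows of $\mathbf G^0$.

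A row update maximizes the distance from the hyperplane spanned by the other rows. Since $\mathcal P$ has finitely many vertices, every optimal vertex for a sufficiently close hyperplane is also optimal for the limiting one. Apply this successively to the $n$ updates of the first sweep, for each of the finitely many choices of the earlier rows. For all sufficiently small $\delta$, depending on $\mathbf W$, the sweep ends at a matrix that can also be reached from $\mathbf G^0$ by $n$ optimal vertex updates.

By step 7 of Appendix D, this matrix is $\mathbf G(z)$ with $z$ legal, and ISM-QP goes on to recover the sources. Its matrix after $s$ sweeps is the end of a 1-row ascent of length $sn$ from $\mathbf G^0$. By Theorem 1(iii), its crosstalk is at least $\varepsilon/10$ whenever $sn<T_0$.

For almost every $\mathbf W$, this holds for all sufficiently small $\delta$. Its probability therefore tends to one as $\delta\to0$, and a small fixed $\delta$ proves the proposition. ∎
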